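# WHEN DOES THE PRIOR WASH OUT? MEAN SQUARE THEORY FOR A BAYESIAN SURVIVAL CURVE ESTIMATOR AT THE END OF FOLLOW-UP

Claude

*Autonomous unpublished manuscript*

Let lifetimes with continuous survival function $F$ be censored by independent variables with continuous survival function $G$. Suppose that $G$ first vanishes at $\tau<\infty$ and that $F(\tau)>0$. We find the asymptotic risk of the Dirichlet process Bayes estimator of $F$ under weighted squared error on $(0,\tau]$. The prior guess is assumed to be continuous, to have mass beyond $\tau$, and to have a hazard whose ratio to the true hazard is bounded near $\tau$. If that ratio stays in a compact subset of $(0,2)$ near $\tau$, the Bayes estimator is asymptotically never worse than the Kaplan–Meier estimator, and the two risks are equivalent if and only if a truncated asymptotic variance $V$ is slowly varying. If $V$ is regularly varying with index in $(0,1)$, then, whatever the bound on the ratio, every fixed prior beats the Kaplan–Meier estimator by an explicit constant factor. For slowly varying $V$ we find the exact local minimax risk for $F(\tau)$. A data-dependent prior weight comes arbitrarily close to it when the two hazards are comparable near $\tau$. Under uniform censoring, with a hazard continuous and positive at $\tau$, the Kaplan–Meier risk is twice this minimum.

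*Key words and phrases.* Dirichlet process, censored data, mean square error, regular variation, local asymptotic minimaxity.

## 1. Introduction and summary.

Susarla and Van Ryzin [16] derived the Bayes estimator of a survival curve from censored data under Ferguson's [4] Dirichlet process prior. In [17] they proved that its mean square error is $O(n^{-1})$ and that it has the same Gaussian limit as the Kaplan–Meier (KM) estimator [9]. They presented their rates as an advantage over the KM estimator, but Phadia and Van Ryzin [14] soon obtained such rates for that estimator too. The Bernstein–von Mises theorems of Kim and Lee [11], and of Bladt and González Cázares [1] for priors changing with $n$, likewise show that the prior has no first order effect. All these results concern intervals on which the censoring survival function $G$ stays positive.

Points with $G(u)=0$ are set aside in [17] as inestimable. The first such point, the end of follow-up $\tau$, is an exception. The value $F(\tau)$ is identified by continuity, and it is the quantity used to estimate a cure fraction (Maller and Zhou [13]). Up to $\tau$ the KM estimator is consistent (Wang [18]), with rates given by Chen and Lo [3]. It is asymptotically normal there when its asymptotic variance stays bounded (Gill [6], Ying [21]). That condition already fails for uniform censoring and a constant hazard. When it fails, we know of no evaluation of the mean square error of either estimator at $\tau$, and of no analogue of Wellner's [19] optimality theorem.

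We ask whether the prior still washes out when the mean square theory of [17] is carried up to $\tau$. It need not, and its effect can be favorable even when the prior guess is wrong. Under assumptions (A1)–(A3) below, the answer depends on the function $V$ in (1.4).

- If $V$ is regularly varying with index in $(0,1)$, every fixed prior has a smaller asymptotic risk than the KM estimator. The factor depends only on the index and on the prior mass beyond $\tau$ (Theorem 3.1).
- If the ratio of the prior hazard to the true hazard stays in a compact subset of $(0,2)$ near $\tau$, the Bayes estimator is asymptotically never worse. The prior then washes out exactly when $V$ is slowly varying (Theorem 3.2).
- When $V$ is slowly varying, both estimators can still be inefficient for $F(\tau)$. We find the exact local minimax risk. If the two hazards are comparable near $\tau$, a prior weight chosen from the data comes arbitrarily close to it (Theorems 4.1 and 4.2).

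Our starting point is the martingale representation of Gill [5], applied to the hazard form of the Bayes estimator (Hjort [8]). Wellner [20] used Poisson approximations to the KM variance in a different regime, where the censoring distribution degenerates with $n$. Finite sample gains from shrinkage were studied by simulation in [15]. The benefit of damping small denominators is familiar from inverse probability weighting; see Khan and Tamer [10], and Ma and Wang [12], who choose a trimming level from the data under regular variation.

We turn to the notation. Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ be independent positive random variables, with right sided cdf's $F$ and $G$ respectively. We observe $Z_i=\min(X_i,Y_i)$ and $\delta_i=[X_i\le Y_i]$, where brackets around an event denote its indicator. Put

$$H=FG,\qquad \Lambda=-\ln F,\qquad R(t)=\sum_i[Z_i\ge t],\qquad N(t)=\sum_i\delta_i[Z_i\le t].$$

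The Dirichlet prior has parameter $m\alpha$. The probability measure $\alpha$ is the *prior guess* and $m>0$ is the *weight*. Write $\alpha(t)=\alpha(t,\infty)$ and $A(t)=-\ln\alpha(t)$. The loss is $\int(\hat F-F)^2dw$. The following assumptions are in force throughout.

(A1) $F$ and $G$ are continuous, $\tau=\inf\{t:G(t)=0\}$ is finite, and $F(\tau)>0$.

(A2) $w$ is a finite measure on $(0,\tau]$ with $\int\Lambda\,dw>0$.

(A3) $\alpha(t)$ is continuous, $\alpha(\tau)>0$, and $dA\le K\,d\Lambda$ on $(\tau_0,\tau)$ for some $K<\infty$ and $\tau_0<\tau$.

With

$$p=\frac1{R+m\alpha},\qquad \kappa=1-Rp=\frac{m\alpha}{R+m\alpha},\tag{1.1}$$

the Bayes estimator is, almost surely,

$$\hat F_m(u)=\exp\Big\{-\int_0^u\kappa\,dA\Big\}\prod_{t\le u}\{1-p(t)\Delta N(t)\}.\tag{1.2}$$

Indeed, formula (1.2) of [17] is proportional to $m\alpha+R$ between observations, is continuous at a censored observation, and is multiplied by $1-p$ at a death.

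For $m=0$ we put $p=[R>0]/R$ and $\kappa=[R=0]$, and we omit the exponential factor. Then $\hat F_0$ is the KM estimator, held constant after the largest observation. The risk is

$$r_n(m)=E\int(\hat F_m-F)^2dw.\tag{1.3}$$

Finally, let

$$\omega(t)=\int_{[t,\tau]}F^2dw,\qquad d\mu=\omega\,d\Lambda,\qquad V(x)=\int[H\ge1/x]\,\frac{d\mu}{H}.\tag{1.4}$$

Thus $V(\infty)$ is the integral, with respect to $w$, of the asymptotic variance in (4.9) of [17]. We call $V$ regularly varying with index $s$ if $V(xz)/V(x)\to z^s$ as $x\to\infty$ for each $z>0$, and slowly varying if $s=0$. In particular, a bounded $V$ is slowly varying.

Integrals with respect to $\Lambda$, $A$ or $\mu$ without limits are over $(0,\tau)$, and $\|\cdot\|$ is the $L_2(P)$ norm. The letters $c,C$ denote positive constants that do not depend on $n$ or on time. In Sections 2 and 4 they do not depend on $m$ either.

## 2. Mean square error up to the end of follow-up.

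In this section $n\ge2$ and $0\le m\le n$. Let $A_m=A$ for $m>0$, let $A_0=0$, and put $\nu=\Lambda+A$. Since $\kappa+Rp=1$, we can factor (1.2) as

$$\hat F_m=F\,L\,e^{D},\tag{2.1}$$

where

$$L(u)=\exp\Big\{\int_0^uRp\,d\Lambda\Big\}\prod_{t\le u}(1-p\Delta N),\qquad D(u)=\int_0^u\kappa\,d(\Lambda-A_m).$$

The process $M=N-\int_0^\cdot R\,d\Lambda$ is a martingale with predictable variation $\int_0^\cdot R\,d\Lambda$ (see [5]), and $dL=-L_-\,p\,dM$. Hence $L$ is a martingale with mean one. Also $0\le L\le1/F(\tau)$ and $|D|\le\nu(\tau)$.

We shall show that $L$ supplies the variance and $D$ the bias. Define

$$v_n(m)=\int E[Rp^2]\,d\mu,\qquad b_n(m)=\int F^2(ED)^2\,dw.\tag{2.2}$$

Both involve only the binomial $(n,H(t))$ distribution of $R(t)$. The bounds below use

$$g=\frac{m+1}{nH+m+1},\qquad q=\frac{nH}{(nH+m+1)^2},\qquad \varepsilon=\int g\,d\Lambda.\tag{2.3}$$

By dominated convergence, $\varepsilon\to0$ whenever $(m+1)/n\to0$. Let $R'$ and $N'$ be computed from the first $n-1$ observations, and put $p'=1/(R'+1+m\alpha)$.

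**LEMMA 2.1.** *For $1\le j\le4$:*

(a) $(nH+m+1)^{-j}\le E[p'^j]\le C(nH+m+1)^{-j}$.

(b) $E[Rp^j]=nH\,E[p'^j]$. *In particular $q\le E[Rp^2]\le Cq$. Also $\|\kappa\|\le Cg$.*

(c) $v_n(m)\ge c/n$, *and*

$$\int g\,d\nu\le C\varepsilon,\qquad\int g\omega\,d\nu\le C\int g\,d\mu,\qquad\int q\omega\,d\nu\le Cv_n(m).$$

**PROOF.** The lower bound in (a) is Jensen's inequality. For the upper bound put $y=(n-1)H$ and $s=1+m\alpha$. Since $P(R'\le y/2)\le e^{-y/8}$ and $s\ge1$,

$$E[p'^j]\le(y/2+s)^{-j}+s^{-j}e^{-y/8}\le C(y+s)^{-j}.$$

Moreover $y+s\ge c(nH+m+1)$, because $\alpha\ge\alpha(\tau)$.

The identity in (b) follows by symmetry, since $p(t)=p'(t)$ when $Z_n\ge t$. The bound on $\kappa$ follows from $\kappa\le(m\alpha+1)/(R+m\alpha+1)\le(m+1)p'$.

For (c), we have $q\ge H/(9n)$ and $g\ge(m+1)/(3n)$. Thus $v_n(m)\ge c/n$, while $\varepsilon$ and $\int g\,d\mu$ are at least $c(m+1)/n$. On $(0,\tau_0]$ we have $q\le C/n$ and $g\le C(m+1)/n$, so this interval contributes no more than is allowed. On $(\tau_0,\tau)$ use (A3). ∎

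The next lemma must give a relative error bound, because the variance may come from times at which the risk set is usually empty.

**LEMMA 2.2.** *For $u\le\tau$,*

$$\Big|E(L(u)-1)^2-\int_0^uE[Rp^2]\,d\Lambda\Big|\le C\varepsilon^{1/2}\int_0^uE[Rp^2]\,d\Lambda.$$

**PROOF.** We have $E(L(u)-1)^2=\int_0^uE[L_-^2Rp^2]\,d\Lambda$. Fix $t<\tau$, and let $L'$ be defined as $L$ was, but from $R',N',p'$. On the event $Z_n\ge t$,

$$L(t-)=L'(t-)e^J,\qquad J=\int_0^tp'\,d\Lambda.$$

By symmetry and independence, therefore,

$$E[(L_-^2-1)Rp^2]=nH\,E[(L_-'^2e^{2J}-1)p'^2]\tag{2.4}$$

at time $t$. The martingale $L'$ is bounded, so Lemma 2.1(a) gives

$$E(L_-'-1)^2\le C\int E[R'p'^2]\,d\Lambda\le C\int E[p']\,d\Lambda\le C\varepsilon.$$

Also $EJ^2\le\Lambda(\tau)EJ\le C\varepsilon$. Since $L'$ and $J$ are bounded, $\|L_-'^2e^{2J}-1\|\le C\varepsilon^{1/2}$. By Lemma 2.1(a), $\|p'^2\|\le CE[p'^2]$. The Schwarz inequality now bounds the absolute value of (2.4) by $C\varepsilon^{1/2}E[Rp^2]$. ∎

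**LEMMA 2.3.** *For $u\le\tau$,*

$$|ED(u)|\le C\int_0^ug\,d\nu\le C\varepsilon,\qquad \operatorname{Var}D(u)\le C\varepsilon\int_0^uq\,d\nu.$$

**PROOF.** The first assertion follows from Lemma 2.1(b) and (c).

For the second, let $D'$ be $D(u)$ with $R'$ in place of $R$. The Efron–Stein inequality ([2], Theorem 3.1) states, for a symmetric function of i.i.d. observations, that $\operatorname{Var}D(u)\le nE(D(u)-D')^2$. Raising the number at risk from $R'$ to $R'+1$ lowers $\kappa$ by at most $(m+1)p'^2$, also when $m=0$. Hence

$$|D(u)-D'|\le(m+1)\int_0^u[Z_n\ge t]\,p'^2(t)\,d\nu(t).$$

Square this, and use the independence of $Z_n$ and $p'$, the Schwarz inequality and Lemma 2.1(a). The result is

$$\operatorname{Var}D(u)\le2(m+1)^2\int_0^u\!\!\int_0^tnH(t)\,\|p'^2(s)\|\,\|p'^2(t)\|\,d\nu(s)\,d\nu(t)\le C\int g^2d\nu\int_0^uq\,d\nu.$$

Finally, $\int g^2d\nu\le C\varepsilon$. ∎

**THEOREM 2.1.** *Under* (A1)–(A3), *for $n\ge2$ and $0\le m\le n$,*

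$$|r_n(m)-v_n(m)-b_n(m)|\le C\varepsilon^{1/2}\{v_n(m)+b_n(m)\},\qquad b_n(m)\le C\varepsilon\int g\,d\mu.$$

*In particular, $r_n(m)\sim v_n(m)+b_n(m)$ whenever $m=o(n)$.*

**PROOF.** Write $\bar D=ED$. By (2.1), $\hat F_m/F-1=(L-1+\bar D)+Q$, where

$$Q=(L-1)(e^{\bar D}-1)+L(e^D-e^{\bar D})+(e^{\bar D}-1-\bar D).$$

Since $EL=1$, Lemma 2.2 and Fubini's theorem give

$$\int F^2E(L-1+\bar D)^2dw=\{1+O(\varepsilon^{1/2})\}v_n(m)+b_n(m).$$

By Lemma 2.3 and the boundedness of $L$ and $D$,

$$EQ^2\le C\{\varepsilon^2E(L-1)^2+\operatorname{Var}D+\varepsilon^2\bar D^2\}.$$

Lemmas 2.1(c), 2.2 and 2.3 then give $\int F^2EQ^2dw\le C\varepsilon\{v_n(m)+b_n(m)\}$. The first assertion follows by Minkowski's inequality. For the second, integrate $\bar D(u)^2\le C\varepsilon\int_0^ug\,d\nu$ and apply Lemma 2.1(c). ∎

**REMARK 2.1.** The constants can be chosen uniformly over all $F$ whose hazard measure lies between $1/2$ and $3/2$ times a given one. They involve $F$ only through $K$, $\Lambda(\tau)$, $H(\tau_0)$ and $\int H\,d\mu$, and these then stay within fixed factors of their original values.

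## 3. Comparison with the KM estimator.

In this section $m$ is fixed and $a=m\alpha(\tau)$ is the prior mass beyond $\tau$. We begin with an Abelian lemma of a standard kind.

**LEMMA 3.1.** *Let $V$ be regularly varying with index $1-\rho$, where $0<\rho\le1$. Let $f$ be continuous on $[0,\infty)$, with $|f(z)|\le C/(1+z)$. Then, as $x\to\infty$,*

$$\frac1{V(x)}\int f\Big(\frac1{xH}\Big)\frac{d\mu}H\longrightarrow
\begin{cases}(1-\rho)\int_0^\infty f(z)z^{-\rho}dz,&\rho<1,\\ f(0),&\rho=1.\end{cases}$$

**PROOF.** The left side is the integral of $f$ against the measure with distribution function $z\mapsto V(xz)/V(x)$. This function tends to $z^{1-\rho}$ for each $z>0$, which gives weak convergence on bounded intervals. For large $y$ we have $V(2y)\le2^{1-\rho/2}V(y)$. Hence, for large $x$, the range $z>2^j$ contributes at most $C\sum_{i\ge j}2^{-i\rho/2}$. ∎

**THEOREM 3.1.** *Assume* (A1)–(A3), *and let $V$ be regularly varying with index $1-\rho$, where $0<\rho\le1$. For every fixed $m\ge0$,*

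$$r_n(m)\sim\Phi_\rho(a)\,\frac{V(n)}n,\qquad \Phi_\rho(a)=\Gamma(\rho)\Gamma(2-\rho)\,\frac d{da}\frac{\Gamma(a+1)}{\Gamma(a+1-\rho)}.\tag{3.1}$$

*Here $\Phi_1\equiv1$. For $\rho<1$, the function $\Phi_\rho$ decreases strictly to $0$ on $[0,\infty)$, so that for every $m>0$*

$$\lim_n\frac{r_n(m)}{r_n(0)}=\frac{\Phi_\rho(a)}{\Phi_\rho(0)}<1.$$

**PROOF.** Put $z=1/(nH)$. By Lemma 3.1,

$$\int g\,d\mu\le\frac Cn\int\frac1{1+z}\frac{d\mu}H=O(V(n)/n).\tag{3.2}$$

Theorem 2.1 therefore gives $b_n(m)=o(V(n)/n)$.

Next, $nv_n(m)=\int f_n\,d\mu/H$, where $f_n=(nH)^2E[p'^2]$. Let $\Pi$ be a Poisson variable with mean $1/z$, and put

$$f(z)=z^{-2}E(\Pi+1+a)^{-2},\qquad f(0)=1.$$

The moment bounds of Lemma 2.1(a) pass to the Poisson limit. We claim that

$$\sup_{t<\tau}\,(1+z)\,|f_n(t)-f(z)|\to0.\tag{3.3}$$

There are three ranges to consider.

For $z>k$, both $f_n$ and $f$ are at most $C(1+z)^{-2}$, so the expression in (3.3) is at most $C/k$.

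For $z<1/k$, both are uniformly close to $1$ when $k$ is large. Indeed, $nHp'\to1$ in probability as $nH\to\infty$, with bounded fourth moments, and the same holds in the Poisson case.

For $1/k\le z\le k$, we have $H(t)\le k/n$. Hence $t\to\tau$ and $m\alpha(t)\to a$ uniformly over this range, and the Poisson approximation to $R'$ applies. This proves (3.3).

By (3.2), (3.3) and Lemma 3.1, $nv_n(m)/V(n)$ converges. The limit is $1$ if $\rho=1$. If $\rho<1$, it is

$$(1-\rho)\int_0^\infty f(z)z^{-\rho}dz=(1-\rho)\sum_{k\ge1}\frac{\Gamma(k+\rho)}{k!}\,\frac k{(k+a)^2}.\tag{3.4}$$

The series converges and decreases strictly to $0$ in $a$. It is summed in the Appendix. ∎

**REMARK 3.1.** Suppose that $F$ has a hazard rate which is continuous and positive at $\tau$, and that $G(\tau-s)\sim c_0s^\gamma$ as $s\downarrow0$. Direct integration in (1.4) gives $\rho=\min(1,1/\gamma)$ when $w$ is a unit mass at $\tau$, and $\rho=\min(1,2/\gamma)$ when $w$ is Lebesgue measure on $(0,\tau]$.

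In a trial with a fixed closing date, $G(\tau-s)$ is the fraction of subjects enrolled during the first $s$ time units. A constant accrual rate gives $\gamma=1$, and a rate rising linearly from zero gives $\gamma=2$. In the latter case, for estimating $F(\tau)$, one unit of prior mass beyond $\tau$ gives the risk ratio

$$\Phi_{1/2}(1)/\Phi_{1/2}(0)=2-1/\ln2\approx0.557.$$

This holds for every such $F$ and every prior guess satisfying (A3).

**REMARK 3.2.** The gain comes from rare samples. Comparing the factors in (1.2) gives

$$E|\hat F_m(\tau)-\hat F_0(\tau)|\le E\int\kappa\,dA+E\int\frac\kappa R\,dN\le C\varepsilon.$$

When $w$ is a unit mass at $\tau$, (3.2) shows that this is $O(r_n(0))$ in the setting of Theorem 3.1. The mean distance between the two estimators is thus negligible beside their root mean square errors, although their risks differ by a constant factor when $\rho<1$.

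The next theorem needs no regularity of $G$ beyond (A1).

**THEOREM 3.2.** *Assume* (A1)–(A3), *fix $m>0$, and suppose that for some $\sigma\le1$*

$$(1-\sigma)\,d\Lambda\le dA\le(1+\sigma)\,d\Lambda\quad\text{on }(\tau_0,\tau).$$

*Then $\limsup r_n(m)/r_n(0)\le1$. If $\sigma<1$, then $r_n(m)/r_n(0)\to1$ if and only if $V$ is slowly varying.*

**PROOF.** Let $q_0=nH/(nH+1)^2$. Since $\kappa[R>0]\le m[R>0]/R$, Lemma 2.1(b) gives $E\kappa=(1-H)^n+O(q_0)$. Thus, for the Bayes estimator,

$$ED(u)=\int_0^u(1-H)^nd(\Lambda-A)+O\Big(\int_0^uq_0\,d\nu\Big).\tag{3.5}$$

For the KM estimator, $ED(u)=\int_0^u(1-H)^nd\Lambda$.

The remainder in (3.5) tends to zero uniformly in $u$, and its integral against $F^2dw$ is $O(v_n(0))$ by Lemma 2.1(c). The integral of its square is therefore $o(v_n(0))$. The interval $(0,\tau_0]$ contributes a geometrically small amount to the main term, while $v_n(0)\ge c/n$. By Minkowski's inequality,

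$$b_n(m)^{1/2}\le\sigma b_n(0)^{1/2}+o(v_n(0)^{1/2}).$$

Plainly $v_n(m)\le v_n(0)$. Theorem 2.1 now gives

$$r_n(0)-r_n(m)\ge\{v_n(0)-v_n(m)\}+(1-\sigma^2)b_n(0)-o(r_n(0)),\tag{3.6}$$

which proves the first assertion.

If $V$ is slowly varying, the ratio tends to $1$ by Theorem 3.1. Conversely, suppose that it tends to $1$ and that $\sigma<1$. By (3.6), $b_n(0)=o(r_n(0))$, so $r_n(0)\sim v_n(0)$ and $v_n(0)-v_n(m)=o(v_n(0))$. Put

$$I_n=\int[nH\le4]\,nH\,d\mu.$$

Keeping only the event $R=1$, we find for large $n$ that

$$v_n(0)-v_n(m)\ge\{1-(1+a)^{-2}\}\int nH(1-H)^{n-1}d\mu\ge cI_n.$$

On the other hand, $v_n(0)\le C\int q_0\,d\mu\le C\{V(n)/n+I_n\}$. Hence $I_n=o(V(n)/n)$, and

$$V(n)-V(n/4)=\int[1\le nH<4]\,\frac{d\mu}H\le nI_n=o(V(n)).$$

Since $V$ is monotone, it is slowly varying. ∎

**REMARK 3.3.** The first assertion holds whenever $dA\le2\,d\Lambda$ near $\tau$, and the constant $2$ cannot be increased. Let $w$ be a unit mass at $\tau$. Take $F(t)=e^{-t}$, $\alpha(t)=e^{-Kt}$, and $H(\tau-s)=\exp(-e^{1/s})$ for small $s$. Then $\int(1-H)^nd\Lambda\ge c/\ln\ln n$, whereas the substitution $y=e^{1/s}$ gives $\int q_0\,d\Lambda=O(1/\ln n)$. By (3.5) and Theorem 2.1, $r_n(m)/r_n(0)\to(K-1)^2$.

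## 4. The best prior weight.

From now on $w$ is a unit mass at $\tau$, so that $d\mu=F(\tau)^2d\Lambda$. We let the weight grow with $n$ and compare the result with all estimators of $F(\tau)$.

For $0<\theta\le\frac12$, let $\mathscr F(\theta)$ consist of the survival functions $\tilde F$ whose hazard measure on $(0,\tau]$ is $d\tilde\Lambda=(1+h)\,d\Lambda$ with $|h|\le\theta$. With $G$ held fixed, put

$$\mathscr R_n(T,\theta)=\sup_{\tilde F\in\mathscr F(\theta)}E_{\tilde F}(T-\tilde F(\tau))^2.$$

For such an $\tilde F$, the ratio of $\tilde H=\tilde FG$ to $H$ lies between $e^{-\theta\Lambda(\tau)}$ and $e^{\theta\Lambda(\tau)}$. The functions $V$ and $\beta_n$ below always refer to $F$.

Define

$$\beta_n(m)=\int\frac m{nH+m}\,d\Lambda,$$

and let $m_n$ be the unique solution of

$$m_n\beta_n(m_n)=1.\tag{4.1}$$

Since $\beta_n(m)\to0$ for fixed $m$, we have $m_n\to\infty$. Since $\beta_n(m)\ge\Lambda(\tau)m/(n+m)$, we have $m_n=O(n^{1/2})$. We shall also use

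$$\beta_n(m)\le\beta_n(km)\le k\beta_n(m),\qquad k\ge1.\tag{4.2}$$

**LEMMA 4.1.** *Let $V$ be slowly varying, and let $m\to\infty$ with $m=o(n)$. Then*

$$F(\tau)^2\beta_n(m)\sim\frac mnV(n/m),\qquad v_n(m)\sim\frac{V(n/m)}n.$$

*If $v_n(m)$ is computed under $\tilde F$ instead of $F$, it is at most $\{1+C\theta+o(1)\}V(n/m)/n$, uniformly over $\mathscr F(\theta)$. Moreover,*

$$F(\tau)^2m_n^{-2}\sim V(n/m_n)/n,\qquad \beta_n(km_n)\sim k/m_n\quad\text{for each }k>0.\tag{4.3}$$

**PROOF.** The first relation is Lemma 3.1 with $x=n/m$ and $f(z)=(1+z)^{-1}$. It implies (4.3).

When $m\alpha(\tau)\ge1$, we have $E_{\tilde F}[Rp^2]\le E_{\tilde F}(R+1)^{-1}\le1/(n\tilde H)$. Thus the set where $nH\ge m$ contributes at most $(1+C\theta)V(n/m)/n$ to $v_n(m)$. On the remaining set, $z=m/(nH)$ exceeds $1$, and

$$E_{\tilde F}[Rp^2]\le Cq\le\frac C{nH}\,\frac z{(1+z)^2}.$$

By Lemma 3.1 this set contributes $o(V(n/m)/n)$. This proves the upper bound, including the case $\theta=0$. The lower bound under $F$ follows from $E[Rp^2]\ge q$ and Lemma 3.1, with $x=n/(m+1)$ and $f(z)=(1+z)^{-2}$. ∎

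**THEOREM 4.1.** *Assume* (A1) *and $F(\tau)<1$. For every $\theta\in(0,\frac12]$,*

$$\liminf_n\,m_n^2\inf_T\mathscr R_n(T,\theta)>0,$$

*where the infimum is over all estimators, including those that use $G$. If $V$ is slowly varying, the left side is at least $F(\tau)^2$.*

**PROOF.** Fix $k\ge1$, and put $h_n=km_n/(nH+km_n)$ and $\beta=\beta_n(km_n)$. Note that $\beta\to0$. For $|y|\le\theta$, let $F_y$ have hazard measure $(1+yh_n)\,d\Lambda$. Then $F_y(\tau)=F(\tau)e^{-y\beta}$, and $F_y/F\to1$ uniformly on $[0,\tau]$.

Up to a term free of $y$, the log likelihood of one observation is $\delta\ln(1+yh_n(Z))-y\int_0^Zh_n\,d\Lambda$. Since $nHh_n\le km_n$, the Fisher information of the sample satisfies

$$I(y)=n\int\frac{h_n^2F_yG}{1+yh_n}\,d\Lambda\le\frac{1+o(1)}{1-\theta}\,km_n\beta.$$

Give $y$ the density $\theta^{-1}\cos^2(\pi y/2\theta)$. The van Trees inequality [7] states that any estimator of a smooth function $\psi(y)$ then has Bayes risk at least $(E\psi')^2/(EI+\pi^2/\theta^2)$. Therefore

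$$\inf_T\mathscr R_n(T,\theta)\ge\{1+o(1)\}\frac{F(\tau)^2\beta^2}{km_n\beta/(1-\theta)+\pi^2/\theta^2}.$$

Taking $k=1$ proves the first assertion.

If $V$ is slowly varying, then $m_n\beta\to k$ by (4.3). Letting $k\to\infty$ gives the lower bound $(1-\theta)F(\tau)^2$. Since $\mathscr R_n$ increases with $\theta$, the factor $1-\theta$ may be replaced by $1$. ∎

The weight $m_n$ depends on the unknown $F$ and $G$. To estimate it we use the continuous part of the Bayes estimator itself. This requires one more assumption.

(A4) $A(\tau)>0$ and $d\Lambda\le K\,dA$ on $(\tau_0,\tau)$.

Write $p_m,\kappa_m$ for the quantities in (1.1). Fix $\eta\in(0,1]$, and let $\hat m$ be the unique solution of

$$\hat m\,\hat\beta(\hat m)=\eta,\qquad\text{where}\quad\hat\beta(m)=\int\kappa_m\,dA.\tag{4.4}$$

Let $m^*$ solve $m^*\beta_n(m^*)=\eta$. By (4.2), $\eta m_n\le m^*\le\eta^{1/2}m_n$. In what follows, $C$ and $C_0$ do not depend on $\eta$ or $\theta$.

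**LEMMA 4.2.** *Assume* (A1)–(A4). *There is a constant $C_0\ge1$ such that, with $m_1=m^*/C_0$ and $m_2=C_0m^*$,*

$$P_{\tilde F}(m_1\le\hat m\le m_2)\ge1-2e^{-m_1/12}$$

*for all large $n$ and all $\tilde F\in\mathscr F(\frac12)$.*

**PROOF.** Let $1\le m_1<n$ be arbitrary for the moment, and choose $t_1$ with $n\tilde H(t_1)=m_1$. The process $R(t+)/(n\tilde H(t))$ is a martingale on $[0,t_1]$. Apply Doob's inequality to its exponentials, together with the binomial Chernoff bounds. Outside an event of probability $2e^{-m_1/12}$, the process stays in $[\frac12,\frac32]$.

For $t>t_1$ we then have $R\le3m_1/2$ and $n\tilde H\le m_1$. Hence, outside the same event,

$$\tfrac12\le\frac{R(t)+m}{n\tilde H(t)+m}\le\tfrac52\qquad\text{for all }t\le\tau\text{ and }m\ge m_1.$$

For $1\le m\le n$, the integrals of $m/(nH+m)$ against $A$ and against $\Lambda$ are within constant factors of each other. One direction is Lemma 2.1(c). The other follows from (A4) by the same argument. Consequently

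$$C_0^{-1}\beta_n(m)\le\hat\beta(m)\le C_0\beta_n(m),\qquad m_1\le m\le n,$$

with $C_0$ not depending on $m_1$.

Now take $m_1,m_2$ as in the statement. Since $\beta_n$ is increasing, $m_1\hat\beta(m_1)\le\eta\le m_2\hat\beta(m_2)$, and the lemma follows. ∎

**THEOREM 4.2.** *Assume* (A1)–(A4), *and let $T_n=\hat F_{\hat m}(\tau)$. For every $\eta\in(0,1]$ and $\theta\in(0,\frac12]$,*

$$\mathscr R_n(T_n,\theta)=O(m_n^{-2}).$$

*If $V$ is slowly varying, then*

$$\limsup_n\,m_n^2\,\mathscr R_n(T_n,\theta)\le F(\tau)^2\{1+C(\theta+\eta^{1/2})\}.$$

**PROOF.** All expectations and norms are under $\tilde F$, and all bounds are uniform over $\mathscr F(\theta)$ by Remark 2.1. For fixed $\eta$, the weights $m_1$ and $m_2$ are of the same order as $m_n$. Hence the exceptional event in Lemma 4.2 contributes $o(m_n^{-2})$ to the risk.

Consider first the nonrandom weight $m_1$. By Lemmas 2.1 and 2.3,

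$$v_n(m_1)\le C\beta_n(m_1)/m_1,\qquad b_n(m_1)\le C\beta_n(m_1)^2.\tag{4.5}$$

By Theorem 2.1 and (4.2), the risk of $\hat F_{m_1}(\tau)$ is $O(m_n^{-2})$.

Next suppose that $m_1\le\hat m\le m_2$. All factors in (1.2) lie in $[0,1]$ and are monotone in $m$, and $p_{m_1}-p_{m_2}\le\kappa_{m_2}p_{m_1}$. Therefore

$$|T_n-\hat F_{m_1}(\tau)|\le S:=\int\kappa_{m_2}\,dA+\int\kappa_{m_2}p_{m_1}\,dN.$$

Write $dN=dM+R\,d\tilde\Lambda$, where $M$ is now the martingale under $\tilde F$. Use $Rp_{m_1}\le1$ and $\kappa_{m_2}\le Cm_1p_{m_1}$. Lemma 2.1, with $j=4$ for the martingale part, gives

$$\|S\|\le C\beta_n(m_1)+CU_n^{1/2},\qquad U_n=\int\frac{m_1^2\,nH}{(nH+m_1)^4}\,d\Lambda.\tag{4.6}$$

Since $U_n\le\beta_n(m_1)/m_1$, the first assertion follows.

Now let $V$ be slowly varying. With $z=m_1/(nH)$, we have

$$U_n=\frac1n\int\frac{z^2}{(1+z)^4}\,\frac{d\Lambda}H,$$

which is $o(m_n^{-2})$ by Lemma 3.1 and (4.3). Also, (4.3) gives $m^*\sim\eta^{1/2}m_n$, so that

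$$\beta_n(m_1)\le\beta_n(m^*)=\eta/m^*\sim\eta^{1/2}/m_n.$$

Finally, Lemma 4.1 gives $v_n(m_1)\le\{1+C\theta+o(1)\}F(\tau)^2m_n^{-2}$. Combining these facts with Theorem 2.1, (4.5), (4.6) and Minkowski's inequality proves the second assertion. ∎

The choice $\alpha=F$ always satisfies (A3) and (A4), so the two theorems determine the local minimax risk.

**COROLLARY 4.1.** *Assume* (A1) *and $F(\tau)<1$, and let $V$ be slowly varying. Then the local minimax risk is asymptotically $V(n/m_n)/n$, in the sense that*

$$\lim_{\theta\downarrow0}\,\liminf_n\frac{\inf_T\mathscr R_n(T,\theta)}{V(n/m_n)/n}=\lim_{\theta\downarrow0}\,\limsup_n\frac{\inf_T\mathscr R_n(T,\theta)}{V(n/m_n)/n}=1.$$

*By contrast, the KM estimator, and the Bayes estimator for every fixed prior satisfying* (A3), *have risk asymptotic to $V(n)/n$ at $F$.*

**COROLLARY 4.2.** *Assume* (A1)–(A3). *Let $F$ have a hazard rate $\lambda$ which is continuous and positive at $\tau$, and let $G(\tau-s)\sim c_0s$ as $s\downarrow0$. Put $\ell=F(\tau)\lambda(\tau)/c_0$. Then*

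$$r_n(m)\sim\ell\,\frac{\ln n}n\quad\text{for each fixed }m\ge0,\qquad r_n(n^{1/2}/\ln n)\sim\frac\ell2\,\frac{\ln n}n,$$

*and the latter is the local minimax risk.*

**PROOF.** Here $V(x)\sim\ell\ln x$, and Theorem 3.1 gives the first relation. By (4.3), $m_n=n^{1/2+o(1)}$, so $V(n/m_n)\sim\frac12\ell\ln n$. For $m=n^{1/2}/\ln n$, Lemma 4.1 gives $v_n(m)\sim\frac12\ell(\ln n)/n$ and $b_n(m)\le C\beta_n(m)^2=O(1/n)$. Apply Theorem 2.1. ∎

**REMARK 4.1.** If $V$ is regularly varying with index $1-\rho\in(0,1)$, Lemma 3.1 gives $m_n=n^{\rho/(1+\rho)+o(1)}$. Under (A1)–(A4), the weight (4.4) then has risk $n^{-2\rho/(1+\rho)+o(1)}$ over $\mathscr F(\theta)$. The KM estimator and every fixed weight have the larger risk $n^{-\rho+o(1)}$.

## Concluding remarks.

Under our assumptions, the asymptotic advantage over the KM estimator that was sought in [17] does exist, and it is found at the point excluded there. A death in a risk set of size $R$ removes the fraction $1/R$ of the KM curve, but only about $1/(R+a)$ of the Bayes curve near $\tau$. In the setting of Theorem 3.1 with $\rho<1$, deaths in risk sets of bounded size account for a positive share of the risk. The bias caused by a wrong prior guess contributes only at a smaller order.

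Our comparisons are limits as $n\to\infty$ and do not assert dominance at a fixed sample size. When $V$ is not slowly varying, we have found the order of the local minimax risk but not its constant. The case $F(\tau)=0$, in which the cumulative hazard is unbounded, is not covered.

## APPENDIX

*Evaluation of the constant in Theorem* 3.1. Let $0<\rho<1$. Since

$$f(z)=z^{-1}\sum_{k\ge1}\frac{e^{-1/z}z^{-k}}{k!}\,\frac k{(k+a)^2},$$

the substitution $x=1/z$ and termwise integration give (3.4).

The binomial series is $\sum_{k\ge0}\Gamma(k+\rho)y^k/k!=\Gamma(\rho)(1-y)^{-\rho}$. Multiply it by $ay^{a-1}$, where $a>0$, and integrate over $(0,1)$. This gives

$$\sum_{k\ge0}\frac{\Gamma(k+\rho)}{k!}\,\frac a{k+a}=\Gamma(\rho)\Gamma(1-\rho)\,\frac{\Gamma(a+1)}{\Gamma(a+1-\rho)}.$$

The derivative of $a/(k+a)$ in $a$ is $k/(k+a)^2$, and the differentiated series converges uniformly on $a>0$. Differentiating and multiplying by $1-\rho$ shows that (3.4) equals $\Phi_\rho(a)$. The case $a=0$ follows by continuity. For $\rho=1$, the quotient in (3.1) is $a$, so $\Phi_1\equiv1$.

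In terms of the digamma function $\Psi=\Gamma'/\Gamma$, the limiting risk ratio for $\rho<1$ is

$$\frac{\Phi_\rho(a)}{\Phi_\rho(0)}=\frac{\Gamma(a+1)\Gamma(1-\rho)}{\Gamma(a+1-\rho)}\cdot\frac{\Psi(a+1)-\Psi(a+1-\rho)}{\Psi(1)-\Psi(1-\rho)}.$$

At $\rho=\frac12$ and $a=1$, this is $2(2\ln2-1)/(2\ln2)=2-1/\ln2$.

## REFERENCES

[1] Bladt, M. and González Cázares, J. (2025). Bayesian non-parametric survival estimation: stochastic hyperparameter sequences and distribution splicing. arXiv:2505.01604.

[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford Univ. Press.

[3] Chen, K. and Lo, S.-H. (1997). On the rate of uniform convergence of the product-limit estimator: strong and weak laws. *Ann. Statist.* **25** 1050–1087.

[4] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

[5] Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.

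[6] Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11** 49–58.

[7] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

[8] Hjort, N. L. (1990). Nonparametric Bayes estimators based on beta processes in models for life history data. *Ann. Statist.* **18** 1259–1294.

[9] Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53** 457–481.

[10] Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78** 2021–2042.

[11] Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32** 1492–1512.

[12] Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* **115** 1851–1860.

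[13] Maller, R. A. and Zhou, X. (1996). *Survival Analysis with Long-Term Survivors.* Wiley, Chichester.

[14] Phadia, E. G. and Van Ryzin, J. (1980). A note on convergence rates for the product limit estimator. *Ann. Statist.* **8** 673–678.

[15] Rai, K., Susarla, V. and Van Ryzin, J. (1980). Shrinkage estimation in nonparametric Bayesian survival analysis: a simulation study. *Comm. Statist. Simulation Comput.* **9** 271–298.

[16] Susarla, V. and Van Ryzin, J. (1976). Nonparametric Bayesian estimation of survival curves from incomplete observations. *J. Amer. Statist. Assoc.* **71** 897–902.

[17] Susarla, V. and Van Ryzin, J. (1978). Large sample theory for a Bayesian nonparametric survival curve estimator based on censored samples. *Ann. Statist.* **6** 755–768.

[18] Wang, J.-G. (1987). A note on the uniform consistency of the Kaplan–Meier estimator. *Ann. Statist.* **15** 1313–1316.

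[19] Wellner, J. A. (1982). Asymptotic optimality of the product limit estimator. *Ann. Statist.* **10** 595–602.

[20] Wellner, J. A. (1985). A heavy censoring limit theorem for the product limit estimator. *Ann. Statist.* **13** 150–162.

[21] Ying, Z. (1989). A note on the asymptotic properties of the product-limit estimator on the whole line. *Statist. Probab. Lett.* **7** 311–314.
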